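# ON THE CONVERGENCE DIRECTION OF GRADIENT DESCENT AT NON-ISOLATED MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen et al. (2026) proved that gradient descent (GD) almost always approaches an isolated, nondegenerate minimum of a $C^3$ loss in a fixed or an alternating direction, provided the extreme Hessian eigenvalues are simple. We prove a directional law for every $C^2$ loss, with no assumption on its critical set: almost every linearly convergent trajectory follows the slowest non-flat mode at its own limit. In particular, the fixed/alternating dichotomy holds at Polyak–Łojasiewicz minima, which need not be isolated. Repeated eigenvalues and the threshold learning rate are covered under a Dini condition on the Hessian. Counterexamples show that continuity of the Hessian, the Dini condition and the Łojasiewicz exponent cannot be relaxed. The exceptional initial points can form a fractal, and we give a sharp bound for its Hausdorff dimension. For the heavy ball method and full-batch Adam we obtain the same two regimes, and a third in which no direction exists.

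## 1 INTRODUCTION

GD minimizes a loss $f:\mathbb R^n\to\mathbb R$ through the iteration
$$x_{k+1}=F(x_k),\qquad F(x)=x-\eta\nabla f(x).$$
When $x_k\to x^*$, its direction of approach is described by
$$u_k=\frac{x_k-x^*}{\|x_k-x^*\|}.$$
Chen et al. (2026) consider $f\in C^3$ and one minimum $x^*$ with Hessian eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_{n-1}<\lambda_n$. They assume that preimages of null sets under $F$ are null. For almost every point attracted to $x^*$, they show that $u_k$ converges if $\eta<2/(\lambda_1+\lambda_n)$, and that $(-1)^ku_k$ converges if $2/(\lambda_1+\lambda_n)<\eta<2/\lambda_n$.

Overparameterized losses fall outside this theorem. Take
$$f(x,y,z)=\tfrac12(xy-1)^2+\tfrac32z^2,\qquad \eta=\tfrac14.$$
The minimizers form a hyperbola, along which the Hessian has eigenvalues $0$, $3$ and $\lambda=x^2+y^2$. Our result shows that a typical trajectory converging to the hyperbola arrives along its planar normal if $\lambda<3$ at the limit. It arrives along the $z$-axis if $3<\lambda<5$, and it alternates along the planar normal if $5<\lambda<8$. Both regimes thus occur at one learning rate.

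Such a statement cannot be proved one minimum at a time, because each of uncountably many minima contributes its own exceptional null set. For a $C^2$ loss, their union need not lie in countably many Lipschitz hypersurfaces, so we estimate its volume directly.

Our contributions are the following.

- **Direction for arbitrary $C^2$ losses.** Theorem 1 requires neither isolated minima nor a nondegenerate Hessian nor a third derivative. Under a Dini condition it also allows repeated eigenvalues and the threshold learning rate. For Hölder Hessians it gives the speed of alignment.
- **Optimality.** Theorem 2 bounds the dimension of the exceptional set in terms of the spectrum and the smoothness. Theorem 3 attains this bound and shows that the regularity hypotheses are needed.
- **Momentum and Adam.** Theorem 4 gives explicit ranges of the learning rate for a fixed direction, an alternating direction, and no direction.

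## 2 RELATED WORKS

The closest results are those of Chen et al. (2026) and Bégout et al. (2026). The latter work proves alignment of secants and velocities for $C^3$ losses at nondegenerate minima with simple spectrum. It also obtains alignment rates under higher smoothness and non-resonance conditions. Wu et al. (2021) study the directional bias of GD for linear least squares. Rebjock & Boumal (2023) show that, for $C^2$ losses, the Polyak–Łojasiewicz (PL) inequality is equivalent to the Morse–Bott property, and they derive upper bounds on convergence rates. Identifying the direction requires a matching lower bound, which is our Proposition 1.

For analytic gradient flows, secants converge by Kurdyka et al. (2000), and Choi & Hung (2024) determine the rates. Daniilidis et al. (2022) show that a Łojasiewicz inequality alone does not prevent a flow from spiralling. Our spiral examples are discrete relatives of theirs.

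Several of our tools are classical. Invariant cones are standard in invariant manifold theory (Hirsch et al., 1977). The use of countable covers comes from work on saddle avoidance (Panageas & Piliouras, 2017; Lee et al., 2019). Lemma 3 is a form of Perron's theorem (Coffman, 1964; Pituk, 2002), and our treatment of summable errors is of Levinson type (Benzaid & Lutz, 1987). The fractal example is modelled on self-affine carpets (McMullen, 1984) and rough invariant graphs (Kaplan et al., 1984). The additional idea here is to compare the volume of a set of trajectories with the covering number of their possible limits.

## 3 MAIN RESULTS

Let $f\in C^2(\mathbb R^n)$. We keep the null-set condition of Chen et al. (2026):

**(N)** $F^{-1}(W)$ has measure zero whenever $W$ does.

For any $C^2$ loss, (N) holds for almost every $\eta$ (Muşat & Boumal, 2025).

For a critical point $x^*$, write $H=\nabla^2f(x^*)$ and $A=I-\eta H$. Define
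$$a=\max\{|1-\eta\lambda|:\ \lambda\ne0\text{ is an eigenvalue of }H\},$$
with $a=0$ if $H=0$. Let $E_\rho$ be the sum of the eigenspaces of $A$ for the eigenvalues $\pm\rho$. Put
$$\omega(r)=\sup_{\|x-x^*\|\le r}\|\nabla^2f(x)-H\|.$$
The Hessian is *Dini at $x^*$* if $\int_0^1\omega(r)\,dr/r<\infty$. Every Hölder Hessian is Dini.

We call $x^*$ a *PL minimum* if it is a local minimum and $\|\nabla f\|^2\ge\tau(f-f(x^*))$ near $x^*$ for some $\tau>0$. When $H\neq0$, we write $\lambda_{\min}$ and $\lambda_{\max}$ for its smallest and largest **positive** eigenvalues.

**Theorem 1:** Let $f\in C^2(\mathbb R^n)$ and let $\eta>0$ satisfy (N). There is a null set $Z$ with the following property. If $x_0\notin Z$ and its trajectory converges to any point $x^*$ with $a>0$, then $x_k\ne x^*$ for all $k$, and:

**(i)** The limit $\rho=\lim_k\|x_{k+1}-x^*\|/\|x_k-x^*\|$ exists and equals $a$ or $1$, and $\operatorname{dist}(u_k,E_\rho)\to0$. If $\dim E_\rho=1$, then $u_k$ or $(-1)^ku_k$ converges.

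**(ii)** If $\rho<1$ and the Hessian is Dini at $x^*$, there are vectors $w_\pm$, not both zero, with $Aw_\pm=\pm aw_\pm$ and
$$x_k-x^*=a^k\big(w_++(-1)^kw_-+o(1)\big).\tag{1}$$
Suppose further that $\omega(r)=O(r^\alpha)$ with $0<\alpha\le1$. Let $b$ be the largest modulus below $a$ of an eigenvalue of $A$, or $0$ if there is none. Then the $o(1)$ term is $O(\max\{b/a,a^\alpha\}^k)$, with an extra factor $k$ if $b/a=a^\alpha$.

**(iii)** If $x^*$ is a PL minimum and $\eta<2/\lambda_{\max}$, then $\rho=a<1$. With $\eta_c=2/(\lambda_{\min}+\lambda_{\max})$:

- If $\eta<\eta_c$, then $u_k$ converges to an eigenvector for $\lambda_{\min}$, provided this eigenvalue is simple or the Hessian is Dini at $x^*$.
- If $\eta>\eta_c$, then $(-1)^ku_k$ converges to an eigenvector for $\lambda_{\max}$, provided this eigenvalue is simple or the Hessian is Dini at $x^*$.
- If $\eta=\eta_c$ and the Hessian is Dini at $x^*$, then $u_{2k}$ and $u_{2k+1}$ both converge.

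A minimum with positive definite Hessian is a PL minimum, so part (iii) contains the theorem of Chen et al. (2026). The set $Z$ serves all possible limits at once. The rate in part (ii) needs no non-resonance condition.

### 3.1 PROOF OF THEOREM 1

We begin with a general real $N\times N$ matrix $A$. Let $c>0$ differ from the modulus of every eigenvalue. Split $\mathbb R^N=E_+\oplus E_-$ into the invariant subspaces for moduli above and below $c$, and let $\pi$ be the projection onto $E_+$ along $E_-$. Choose inner-product norms on $E_\pm$ and $\sigma\in(0,c)$ such that
$$|Az_+|\ge(c+\sigma)|z_+|,\qquad |Az_-|\le(c-\sigma)|z_-|.\tag{2}$$
Set $|z|=\max\{|z_+|,|z_-|\}$, $d=\dim E_+$ and $J=|\det(A|_{E_+})|$. Write $\operatorname{vol}$ for outer Lebesgue measure on $E_+$.

Two sequences are *$\delta$-coupled* if their difference $\Delta_k$ satisfies, at every step,
$$|\Delta_{k+1}-A\Delta_k|\le\delta\max_{j\le k}c^{k-j}|\Delta_j|.\tag{3}$$
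The dependence on the past in (3) will be needed only for Adam. The first lemma says that a slice parallel to $E_+$ cannot lose volume much faster than it does under $A$.

**Lemma 1:** For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $X$ lie in a translate of $E_+$. Attach to each $z_0\in X$ a sequence $z_0,\dots,z_K$, and suppose these sequences are pairwise $\delta$-coupled. Let $X_K$ be the set of their endpoints. Then $|\Delta|=|\pi\Delta|$ for every difference $\Delta$ of points of $X_K$, and
$$\operatorname{vol}(\pi X)\le\Big(\frac{1+\varepsilon}{J}\Big)^K\operatorname{vol}(\pi X_K).$$

Fast convergence would squeeze a slice into a thin neighborhood of the set of limits. That set is too small to hold the required volume, which leads to the second lemma.

**Lemma 2:** Suppose $c<1$ and $A$ has an eigenvalue $\mu\ne1$ with $|\mu|>c$. There is $\delta>0$ with the following property. Attach to each point $z_0$ of a Borel set $S\subset\mathbb R^N$ a sequence $(z_k)_{k\ge0}$ that converges to its own limit with error $O(c^k)$. If these sequences are pairwise $\delta$-coupled, then $S$ is null.

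**Lemma 3:** Suppose $y_k\ne0$ and $y_{k+1}=Ay_k+o(\|y_k\|)$. Then $\rho=\lim_k\|y_k\|^{1/k}$ exists and is the modulus of an eigenvalue of $A$. Moreover, $y_k/\|y_k\|$ approaches the invariant subspace $E_\rho$ belonging to the eigenvalues of modulus $\rho$.

These lemmas are proved in Appendix A. We now deduce the lower bound on the rate.

**Proposition 1:** Let $T:\mathbb R^N\to\mathbb R^N$ be a $C^1$ map under which preimages of null sets are null. For almost every $z_0$, if $z_k=T^k(z_0)$ converges to a point $z^*$, then
$$\limsup_k\|z_k-z^*\|^{1/k}\ge\min\{1,|\mu|\}\quad\text{for every eigenvalue }\mu\ne1\text{ of }DT(z^*).\tag{4}$$

*Proof.* Fix a rational $c\in(0,1)$. Let $Y_c$ be the set of fixed points $p$ for which $DT(p)$ has no eigenvalue of modulus $c$ and has an eigenvalue $\mu\ne1$ with $|\mu|>c$.

For $p\in Y_c$, take $\delta$ from Lemma 2 with $A=DT(p)$. Choose an open ball $U_p$ about $p$ on which $|DT-A|\le\delta$. Any two orbits staying in $U_p$ are $\delta$-coupled. By Lemma 2, the Borel set
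$$S_{c,p}=\Big\{z:\ T^kz\in U_p\text{ for all }k\ge0,\ \ \sup_kc^{-k}\|T^{k+1}z-T^kz\|<\infty\Big\}$$
is null. Select countably many of the balls $U_p$ covering $Y_c$.

If an orbit violates (4), there is a rational $c$ such that $z^*\in Y_c$ and $\|z_k-z^*\|=O(c^k)$. The orbit therefore enters one of the selected sets $S_{c,p}$. So $z_0$ lies in a countable union of null sets $T^{-k}(S_{c,p})$. $\square$

Let $Z$ be the null set of Proposition 1 for $T=F$. For a trajectory as in Theorem 1, write
$$y_k=x_k-x^*,\qquad y_{k+1}=Ay_k+g_k,\qquad \|g_k\|\le\eta\,\omega(\|y_k\|)\|y_k\|.$$

**Part (i).** By (4), $\limsup\|y_k\|^{1/k}\ge\min\{1,a\}>0$. Since $x^*$ is a fixed point, no $y_k$ vanishes. Lemma 3 gives a modulus $\rho$ with $\min\{1,a\}\le\rho\le1$ and $\operatorname{dist}(u_k,E_\rho)\to0$. If $\rho<1$, it comes from a nonzero eigenvalue of $H$, so $\rho\le a$ and hence $\rho=a$.

Since $A/\rho$ is an isometry of $E_\rho$, we obtain $\|y_{k+1}\|/\|y_k\|\to\rho$ and $u_{k+1}=Au_k/\rho+o(1)$. Suppose $E_\rho$ is spanned by a unit vector $e$, with $Ae=s\rho e$ and $s=\pm1$. Then $s^ku_k$ approaches $\{e,-e\}$ and its increments tend to zero. It therefore converges.

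**Part (ii).** Geometric decay and the Dini condition give $\sum_k\omega(\|y_k\|)<\infty$. Let $P$ be the orthogonal projection onto $E_a$, and set $w_k=(A|_{E_a})^{-k}Py_k$. For large $k$ we have $\|y_k\|\le2\|Py_k\|$, so
$$\|w_{k+1}-w_k\|\le\frac{2\eta}{a}\,\omega(\|y_k\|)\,\|w_k\|.$$
The coefficients are summable. Thus $\|w_k\|$ is eventually bounded above and away from zero, and $w_k$ converges to some $w=w_++w_-\ne0$. Together with $y_k-Py_k=o(\|y_k\|)$, this proves (1).

In the Hölder case, $g_k=O(a^{(1+\alpha)k})$, and so $w_k-w=O(a^{\alpha k})$. The component of $y_k$ in $\ker H$ equals that of $-\sum_{j\ge k}g_j$, which is $O(a^{(1+\alpha)k})$. The component orthogonal to $E_a\oplus\ker H$ is
$$O\Big(b^k+\sum_{j<k}b^{k-1-j}a^{(1+\alpha)j}\Big).$$
Dividing these two components by $a^k$ gives the stated rate.

**Part (iii).** Near $x^*$ we have $\nabla^2f\preceq LI$ for some $L<2/\eta$. For large $k$, therefore,
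$$f(x_{k+1})\le f(x_k)-\eta(1-\eta L/2)\|\nabla f(x_k)\|^2.$$
By the PL inequality, $f(x_k)-f(x^*)$ decays geometrically. The displayed inequality then gives geometric decay of the gradients, and summing the steps gives geometric decay of $y_k$. Hence
$$\rho=a=\max\{1-\eta\lambda_{\min},\ \eta\lambda_{\max}-1\}<1.$$
If $\eta<\eta_c$, then $E_a$ is the eigenspace of $\lambda_{\min}$ and $A=aI$ on it. If $\eta>\eta_c$, then $E_a$ is the eigenspace of $\lambda_{\max}$ and $A=-aI$ on it. The three conclusions follow from parts (i) and (ii). $\square$

### 3.2 THE EXCEPTIONAL SET AND DISCUSSION OF OPTIMALITY

A trajectory is exceptional when it converges faster than its slowest non-flat mode. For a set $U$ and $0<b<1$, let $S_b(U)$ consist of the initial points whose trajectories stay in $U$ and converge to some $x_\infty$ with $\limsup\|x_k-x_\infty\|^{1/k}\le b$. We write $C^{2,0}$ for $C^2$.

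**Theorem 2:** Let $f$ be $C^{2,\alpha}$ near a critical point $x^*$, where $0\le\alpha\le1$. Suppose the eigenvalues $\mu_1,\dots,\mu_n$ of $A=I-\eta H$ lie in $[-1,1]$. Then
$$\inf_U\dim_{\mathrm H}S_b(U)\le n-\kappa,\qquad \kappa=\sum_{i:\ \mu_i\ne1,\ |\mu_i|>b}\min\Big\{1,\ 1+\alpha-\frac{\log|\mu_i|}{\log b}\Big\},\tag{5}$$
where $U$ ranges over the neighborhoods of $x^*$.

**Theorem 3:**

**(a)** For all $0<b<a<1$ and $0\le\alpha\le1$, there is $f\in C^{2,\alpha}(\mathbb R^3)$ with a line of PL minima through $0$ such that, for $\eta=1$, the map $F$ is a diffeomorphism, $DF(0)$ has eigenvalues $1,a,-b$, and equality holds in (5) at $0$.

In parts (b)–(d), $f$ is defined on a disc about $0\in\mathbb R^2$ that is invariant under $F$. Condition (N) holds, and all trajectories converge to $0$.

**(b)** There is a strongly convex, everywhere twice differentiable $f$ with Lipschitz gradient and distinct Hessian eigenvalues at $0$, and there is $\eta<\eta_c$, such that $u_k$ diverges for a nonempty open set of initial points.

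**(c)** Let $\omega_0$ be a concave modulus of continuity with $\int_0^1\omega_0(r)\,dr/r=\infty$, and let $\eta\in(0,2)\setminus\{1\}$. There is a strongly convex $f\in C^2$ with $H=I$ and $\omega=O(\omega_0)$ such that the line $\mathbb Ru_k$ has no limit for any $x_0\ne0$.

**(d)** For every $\theta\in(1/2,1)$ and $\eta>0$, there is $f\in C^2$ with strict minimum $f(0)=0$ and $\|\nabla f\|\ge\tau f^\theta$ for some $\tau>0$, such that $\mathbb Ru_k$ has no limit for any $x_0\ne0$.

For example, take $a=1/2$, $b=1/4$ and $\alpha=0$ in part (a). The learning rate is in the fixed-direction regime, yet the construction gives a set of alternating trajectories of dimension $5/2$ in $\mathbb R^3$.

Part (b) shows that continuity of the Hessian is needed in Theorem 1. Part (c) shows that the Dini condition is the exact requirement on its modulus when eigenvalues repeat. Part (d) shows that the PL exponent $1/2$ cannot be increased. Theorems 2 and 3 are proved in Appendices B and C.

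### 3.3 CONVERGENCE DIRECTIONS FOR MOMENTUM AND ADAM

Fix $\beta,\beta_2\in(0,1)$. With squares and square roots taken coordinatewise, consider
$$m_{k+1}=\beta m_k+(1-\beta)\nabla f(x_k),\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)\nabla f(x_k)^2,\qquad x_{k+1}=x_k-D_km_{k+1}.$$
The heavy ball method (Polyak, 1964) has $D_k=\gamma I$. Adam (Kingma & Ba, 2015) with stabilizer $\epsilon_0>0$ has
$$D_k=\frac{\eta}{1-\beta^{k+1}}\operatorname{diag}\Big(\epsilon_0+\sqrt{v_{k+1}/(1-\beta_2^{k+1})}\Big)^{-1},$$
and in this case we put $\gamma=\eta/\epsilon_0$. The effective learning rate is $h=(1-\beta)\gamma$. Define
$$h_-=\frac{(1-\sqrt\beta)^2}{\lambda_{\min}},\qquad h_+=\frac{(1+\sqrt\beta)^2}{\lambda_{\max}},\qquad h_c=\frac{2(1+\beta)}{\lambda_{\min}+\lambda_{\max}}.$$

**Theorem 4:** Let $f\in C^2(\mathbb R^n)$. For either method and almost every $(x_0,m_0,v_0)\in\mathbb R^{2n}\times(0,\infty)^n$, the following holds. Suppose $x_k$ converges to a PL minimum $x^*$ with $H\ne0$ and $h\lambda_{\max}<2(1+\beta)$.

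- If $h<\min\{h_-,h_c\}$, then $u_k$ converges to an eigenvector for $\lambda_{\min}$, provided this eigenvalue is simple or the Hessian is Dini at $x^*$.
- If $h>\max\{h_+,h_c\}$, then $(-1)^ku_k$ converges to an eigenvector for $\lambda_{\max}$, provided this eigenvalue is simple or the Hessian is Dini at $x^*$.
- If $h_-<h<h_+$, then neither $u_k$ nor $(-1)^ku_k$ converges.

Condition (N) is not needed here. Since $h_c$ lies between $h_-$ and $h_+$, the three cases omit at most two stable values of $h$. The alignment that Chen et al. (2026) observed experimentally for these methods therefore holds asymptotically in some ranges and fails in another. The proof is in Appendix D.

Proposition 1 also addresses their question about periodic long steps (Grimmer, 2024). Suppose the rates $\eta_1,\dots,\eta_\ell$ each satisfy (N) and are used cyclically. The proof of Theorem 1(i) applies to the subsequence $x_{\ell k}$ of a convergent trajectory, with $A=\prod_j(I-\eta_jH)$ and with $a$ the largest modulus of an eigenvalue of $A$ other than $1$. An interior eigenvector can now be selected. For Hessian eigenvalues $1,2,3$ and rates $0.9,0.3$, the eigenvalues of $A$ are $0.07,-0.32,-0.17$.

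## 4 CONCLUSION

For a $C^2$ loss, the typical direction of a linearly convergent GD trajectory is governed by the Hessian at its limit, however complicated the critical set is. We have identified the regularity this requires and the possible size of the exceptional set. Three questions are not settled here.

- When convergence is sublinear and $\dim E_1\ge2$, Theorem 1 gives only alignment with $E_1$. By Theorem 3(d), a limiting direction requires further structure.
- Theorem 4 concerns almost every full initial state. It does not cover the particular choice $m_0=v_0=0$.
- Mini-batch noise replaces $A$ by random matrices, and would require a corresponding version of Lemma 1.

## APPENDIX A: PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* Take $\delta\le\sigma$ with $(1-\delta/c)^{-d}\le1+\varepsilon$. For any two of the sequences, we claim that
$$|\pi\Delta_k|=|\Delta_k|=\max_{j\le k}c^{k-j}|\Delta_j|.$$
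This holds for $k=0$. If it holds at $k$, the error in (3) is at most $\delta|\Delta_k|$. Then (2) gives
$$|\pi\Delta_{k+1}|\ge c|\Delta_k|\ge|(I-\pi)\Delta_{k+1}|,$$
which proves the claim at $k+1$.

Write $A_+=A|_{E_+}$. We now have $|A_+^{-1}\pi\Delta_{k+1}-\pi\Delta_k|\le(\delta/c)|\pi\Delta_k|$. The correspondence $A_+^{-1}\pi z_{k+1}\mapsto\pi z_k$ is therefore a well-defined map with Lipschitz constant $(1-\delta/c)^{-1}$. An $L$-Lipschitz map between subsets of a $d$-dimensional Euclidean space multiplies outer measure by at most $L^d$. Hence
$$\operatorname{vol}(\pi X_k)\le(1+\varepsilon)J^{-1}\operatorname{vol}(\pi X_{k+1}).$$
Iterating proves the lemma. $\square$

*Proof of Lemma 2.* Let $d_0=\dim\ker(I-A)$. After $d_0$ copies of the eigenvalue $1$ are removed from the spectrum of $A_+$, there remain $d-d_0\ge1$ eigenvalues, each of modulus above $c$. So we can choose $\varepsilon>0$ with
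$$(1+\varepsilon)c^{d-d_0}<J.\tag{6}$$
Let $P_0$ be a projection onto $\ker(I-A)$. There is $C_0$ such that $|z|\le C_0(|P_0z|+|(I-A)z|)$ for all $z$. Take $\delta\le1/(2C_0)$ small enough for Lemma 1.

For two of the sequences, let $\Delta_\infty$ be the difference of their limits. Letting $k\to\infty$ in (3) gives $|(I-A)\Delta_\infty|\le\delta|\Delta_\infty|$, and hence
$$|\Delta_\infty|\le2C_0|P_0\Delta_\infty|.\tag{7}$$
Thus any bounded set of limits is covered by $O(r^{-d_0})$ balls of radius $r$ centered in that set.

Fix a translate of $E_+$ and an integer $M$. Let $X$ be the set of points of $S$ in this translate whose sequences satisfy $|z_\infty|\le M$ and $|z_k-z_\infty|\le Mc^k$ for all $k$. Then $X_K$ is covered by $O(c^{-d_0K})$ balls of radius $(M+1)c^K$. Lemma 1 yields
$$\operatorname{vol}(\pi X)\le C\Big(\frac{(1+\varepsilon)c^{d-d_0}}{J}\Big)^K,$$
which tends to zero by (6). Taking the union over $M$ shows that every slice of $S$ parallel to $E_+$ is null. Fubini's theorem completes the proof. $\square$

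*Proof of Lemma 3.* Fix $c>0$ that is not the modulus of an eigenvalue, and use (2). Write $|y_{k+1}-Ay_k|=\varepsilon_k|y_k|$, and discard finitely many terms so that $\varepsilon_k\le\sigma$. There are two cases.

Suppose $|y_k|=|\pi y_k|$ for some $k$. As in Lemma 1, this persists, and $|y_{k+1}|\ge c|y_k|$ from then on. The ratio $t_k=|(I-\pi)y_k|/|y_k|$ satisfies $t_{k+1}\le((c-\sigma)t_k+\varepsilon_k)/c$, so $t_k\to0$.

Otherwise, $|y_k|=|(I-\pi)y_k|$ and $|y_{k+1}|\le c|y_k|$ for all $k$. The ratio $s_k=|\pi y_k|/|y_k|\le1$ satisfies $s_{k+1}\ge((c+\sigma)s_k-\varepsilon_k)/c$. Taking upper limits gives $s_k\to0$.

For every such $c$, then, either $\liminf\|y_k\|^{1/k}\ge c$ or $\limsup\|y_k\|^{1/k}\le c$, and the latter holds for large $c$. So the limit $\rho$ exists and is finite. The first case applies when $c<\rho$, and the second when $c>\rho$. All components belonging to moduli other than $\rho$ are therefore $o(\|y_k\|)$. In particular, $E_\rho\ne\{0\}$. $\square$

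## APPENDIX B: PROOF OF THEOREM 2

**Setup.** We may assume $\kappa>0$. Choose $c\in(b,1)$ so that no $|\mu_i|$ lies in $(b,c]$, and use Euclidean norms on $E_\pm$ in (2). Call an eigenvalue $\mu$ *slow* if $\mu\ne1$ and $|\mu|>c$. Take $\varepsilon>0$ smaller than $|\mu|-c$ for every slow $\mu$, and smaller than a quarter of the distance between any two distinct points of $\{1,\mu_1,\dots,\mu_n\}$.

Let $B$ be a small ball about $x^*$ on which $\|DF-A\|\le\varepsilon$. We also require orbits in $B$ to be $\delta$-coupled, with $\delta$ small enough for Lemma 1 and (7). For $p\in B$, let $P_\mu(p)$ be the orthogonal spectral projection of $DF(p)$ for the eigenvalues within $\varepsilon$ of $\mu$. By the resolvent formula,
$$\|P_\mu(p)-P_\mu(p')\|\le C\|DF(p)-DF(p')\|.$$
Shrink $B$ so that $\pi_p=\sum_{|\mu|>c}P_\mu(p)$ satisfies $\|\pi_p-\pi\|\le1/4$. Let $U$ be the concentric ball of half the radius.

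The set $S_b(U)$ is the union over integers $M$ of its subsets $S^M$ on which $\|x_k-x_\infty\|\le Mc^k$ for all $k$. Fix $M$. For large $K$, we estimate the volume of the open $r$-neighborhood of $S^M$, where $r=(c/(1+\varepsilon))^K$. All constants below are independent of $K$ and of the trajectories.

**Location at time $K$.** Let $x_0\in S^M$ have limit $p$, and let $\|x_0'-x_0\|<r$. Since $\|DF\|\le1+\varepsilon$ on $B$, induction shows that $x_k'\in B$ and that $\Delta_k=x_k'-x_k$ has norm at most $c^K$ for $k\le K$. Both orbits are thus within $O(c^k)$ of $p$ at these times.

Fix a slow $\mu$, and put $P=P_\mu(p)$ and $\theta_\mu=\max\{|\mu|+\varepsilon,c^\alpha\}$. Linearizing at $p$ gives
$$\|P\Delta_{k+1}\|\le(|\mu|+\varepsilon)\|P\Delta_k\|+O(c^{\alpha k}c^K),$$
$$\|P(x_k-p)\|\le(|\mu|-\varepsilon)^{-1}\big(\|P(x_{k+1}-p)\|+O(c^{(1+\alpha)k})\big).$$
Iterate the first inequality from $0$ to $K$. Iterate the second from $K$ to infinity, using $c<|\mu|-\varepsilon$. We obtain
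$$\|P\Delta_K\|=O(Kc^K\theta_\mu^K),\qquad \|P(x_K-p)\|=O(c^{(1+\alpha)K}).\tag{8}$$

By (7), applied to constant orbits, the fixed points in $B$ have a $c^K$-net consisting of $O(c^{-d_0K})$ fixed points, where $d_0=\dim\ker H$. Choose $p'$ in this net with $\|p-p'\|\le c^K$. Then $\|P_\mu(p)-P_\mu(p')\|=O(c^{\alpha K})$. Since both points are fixed,
$$(DF(p')-I)(p-p')=O(c^{(1+\alpha)K}).$$
As $\mu\ne1$, this implies $P_\mu(p')(p-p')=O(c^{(1+\alpha)K})$. Combining these bounds with (8), we find that $x_K'$ lies in
$$R_{p'}=p'+\big\{y:\ \|y\|\le Cc^K,\ \ \|P_\mu(p')y\|\le CKc^K\theta_\mu^K\text{ for every slow }\mu\big\}.$$

**Volume.** The $d$-dimensional volume of $\pi_{p'}R_{p'}$ is $O\big(K^nc^{d_0K}\prod_i(c\theta_{\mu_i})^K\big)$. Here and below, products run over the slow eigenvalues with multiplicity.

Let $X$ be a slice of the $r$-neighborhood parallel to $E_+$. By Lemma 1, differences $\Delta$ of points of $X_K$ satisfy $\|\Delta\|\le2\|\pi\Delta\|$, and therefore $\|\pi\Delta\|\le2\|\pi_{p'}\Delta\|$. So $\operatorname{vol}(\pi(X_K\cap R_{p'}))$ is at most $2^d$ times the volume of $\pi_{p'}R_{p'}$.

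Sum over the net, apply Lemma 1, and integrate over the slices. The $r$-neighborhood of $S^M$ has volume at most
$$CK^n\Lambda^K,\qquad \Lambda=(1+\varepsilon)\prod_i\frac{c\,\theta_{\mu_i}}{|\mu_i|}.$$
The upper box dimension of $S^M$ is therefore at most $n-\log\Lambda/\log(c/(1+\varepsilon))$. This bound does not depend on $M$, so it also bounds $\dim_{\mathrm H}S_b(U)$. As $\varepsilon\downarrow0$ and $c\downarrow b$, it tends to $n-\kappa$. $\square$

## APPENDIX C: PROOF OF THEOREM 3

**Part (a).** In coordinates $(s,y,z)$, let
$$f_0=\tfrac{1-a}2y^2+\tfrac{1+b}2z^2.$$
If $\kappa=1$, then $f_0$ attains (5) on the plane $y=0$. Otherwise $0<\kappa<1$ and $ab^\kappa=b^{1+\alpha}$, and we perturb $f_0$.

*A labelled Cantor set.* For $j\ge1$, put
$$M_j=\lceil b^{-\kappa(2j-1)}\rceil,\qquad L_j=\lceil b^{-(1-\kappa)(2j-1)}\rceil.$$
Start with $[0,1]$. Divide each interval of level $j-1$ into $2L_jM_j$ equal closed pieces and keep every other piece, beginning with the first. Label the kept pieces by $0,\dots,M_j-1$, using each label $L_j$ times. Intervals of level $j$ have a common length $\ell_j$ and are at least $\ell_j$ apart. Let $\mathcal C\ni0$ be the limiting set.

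Choose a smooth function $e_j$ that equals the label near each interval of level $j$, with $|e_j^{(i)}|\le CM_j\ell_j^{-i}$ for $i\le3$. For a large constant $Q\ge4$, set $t_j=Q^{-j}/(M_1\cdots M_j)$ and $t_0=1$. With implied constants independent of $Q$,
$$\ell_j=b^{j^2}\exp(O(j)),\qquad t_j=Q^{-j}b^{\kappa j^2}\exp(O(j)).\tag{9}$$

*The loss.* Take smooth compactly supported functions $\chi,\zeta$. Let $\chi=1$ near $[-1,1]$. Let $\zeta$ be supported in $(b^{1/2},b^{-1/2})$ and equal to $1$ near a closed interval $I_0$ of positive length. Define
$$\psi_j=a^{j^2+1}t_j\,e_j(s)\,y\,\chi(y/b^{j^2})\,\zeta(|z|/b^{j^2}),\qquad f=f_0+\sum_{j\ge1}\psi_j.$$
The $\psi_j$ have disjoint supports. By (9), their derivatives of order $i\le3$ are bounded by $(C/Q)^jb^{(2+\alpha-i)j^2}$. Interpolation gives $\|\psi_j\|_{C^{2,\alpha}}\le(C'/Q)^j$.

For large $Q$, the perturbation is thus small in $C^{2,\alpha}$. It vanishes on $z=0$ together with its first two derivatives. Hence $f\asymp y^2+z^2\asymp\|\nabla f\|^2$, so the $s$-axis consists of PL minima. The map $F$ is a bi-Lipschitz diffeomorphism, and $DF=\operatorname{diag}(1,a,-b)$ on that axis.

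*Exceptional trajectories.* For $s\in\mathcal C$, put $W_j(s)=\sum_{i\ge j}t_ie_i(s)$. Since $t_iM_i=t_{i-1}/Q$,
$$0\le W_j\le2t_jM_j\le t_{j-1}/2.\tag{10}$$
By (9) and (10), for large $Q$ we have $a^kW_j\le2^{-j}b^k$ whenever $(j-1)^2<k\le j^2$. We claim that the trajectory from $(s,W_1(s),z)$, with $s\in\mathcal C$ and $z\in I_0$, is
$$x_k=\big(s,\ a^kW_j(s),\ (-b)^kz\big),\qquad (j-1)^2<k\le j^2.$$
If $k$ is not a positive square, the perturbation vanishes near $x_k$, so the step is linear. If $k=j^2$, the perturbation near $x_k$ is $y$ times the constant $a^{j^2+1}t_je_j(s)$, so the step replaces $a^kW_j$ by $a^{k+1}W_{j+1}$. This proves the claim. These trajectories converge at rate $b$ and alternate along the $z$-axis.

*Dimension.* Give equal mass to all intervals of the same level, and lift this probability measure to the graph $\Gamma$ of $W_1$ over $\mathcal C$. Consider a subset of $\Gamma$ of small diameter $r$. Let $j$ be the largest index with $\ell_j>r$, and let $j'$ be the largest with $t_{j'}>2r$. By (9),
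$$b^{j^2}=r^{1+o(1)},\qquad b^{\kappa j'^2}=r^{1+o(1)},$$
so $j'\ge j$ for small $r$.

The subset lies over a single interval of level $j$. Its points also share their first $j'$ labels, because by (10) a first disagreement at level $i$ changes $W_1$ by at least $t_i/2$. Its mass is therefore at most
$$\prod_{i\le j}L_i^{-1}\prod_{i\le j'}M_i^{-1}\le b^{(1-\kappa)j^2+\kappa j'^2}=r^{2-\kappa+o(1)}.$$
Take the product with Lebesgue measure on $I_0$. By the mass distribution principle, the part of $\Gamma\times I_0$ over any construction interval has dimension at least $3-\kappa$. Given a neighborhood $U$ of $0$, choose a sufficiently short construction interval containing $0$. A high iterate of $F$ maps the corresponding part into $S_b(U)$ and preserves its dimension. With Theorem 2, this gives equality in (5).

**Part (b).** Choose a smooth compactly supported $\varphi$ with $\varphi(t)=7t^2/32$ on $[-1,1]$ and $-1/4\le\varphi''\le15/32$. Such a function is obtained by multiplying $7t^2/32$ by a sufficiently slowly varying cutoff in $\log|t|$. Set
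$$f(y,z)=\tfrac14y^2+\tfrac58z^2+z^4\varphi(y/z^2),$$
where the last term is zero for $z=0$. This function is smooth away from the origin. The gradient of the last term is $O(z^2)$, so $f$ is twice differentiable at $0$ with $H=\operatorname{diag}(1/2,5/4)$. Elsewhere,
$$f_{yy}\in[1/4,31/32],\qquad f_{yz}=O(|z|),\qquad f_{zz}=5/4+O(z^2).$$
Take $\eta=1<8/7=\eta_c$. On a small disc, $f$ is strongly convex with Lipschitz gradient and $F$ is a contraction. Also $DF$ is invertible away from $0$, so (N) holds.

On the open set $|y|<z^2$ we have $F(y,z)=(y/16,-z/4)$. This set is invariant, and on it $u_k$ accumulates at both $(0,1)$ and $(0,-1)$.

**Parts (c) and (d).** Take $q=2$ in part (c). In part (d), take $q=1/(1-\theta)>2$ and any $\omega_0$ as in part (c). Let $\varepsilon(r)=\int\omega_0(rs)\chi(s)\,ds$, where $\chi\ge0$ is a nonzero smooth bump supported in $(1/2,1)$. Concavity gives $\varepsilon\asymp\omega_0$, and both $r\varepsilon'$ and $r^2\varepsilon''$ are $O(\varepsilon)$. In polar coordinates, set
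$$\vartheta(r)=\int_r^1\frac{\varepsilon(s)}s\,ds,\qquad f=r^q\Big(\frac1q+\varepsilon(r)\cos\big(2\phi-\vartheta(r)\big)\Big).$$
The derivatives of $f-r^q/q$ of order $i\le2$ are $O(r^{q-i}\varepsilon(r))$. This gives the asserted regularity, convexity and gradient inequality near $0$. On a small punctured disc, $0<\|F(x)\|<\|x\|$ and $DF$ is invertible. So (N) holds and all trajectories converge to $0$.

Let $r_k=\|x_k\|$ and $\vartheta_k=\vartheta(r_k)$. Let $\phi_k$ be the angle of the line $\mathbb Rx_k$, lifted from $\mathbb R/\pi\mathbb Z$ so that its increments tend to zero. The radial and angular components of $\nabla f$ are $r^{q-1}(1+o(1))$ and $-2r^{q-1}\varepsilon\sin(2\phi-\vartheta)$. Hence
$$\phi_{k+1}-\phi_k=(C_\eta+o(1))\,r_k^{q-2}\varepsilon(r_k)\sin(2\phi_k-\vartheta_k),\qquad \vartheta_{k+1}-\vartheta_k\asymp r_k^{q-2}\varepsilon(r_k).$$
Here $C_\eta=2\eta/(1-\eta)$ if $q=2$, and $C_\eta=2\eta$ if $q>2$.

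Suppose $\phi_k\to\phi_\infty$. The sequence $\vartheta_k$ increases to infinity with increments tending to zero. So $\vartheta_k-2\phi_\infty$ crosses $[\pi/4,3\pi/4]$ modulo $2\pi$ infinitely often. During each late crossing, the sine above has constant sign and modulus at least $1/2$. Thus $\phi_k$ moves by at least a fixed positive amount during each such crossing, a contradiction. $\square$

## APPENDIX D: PROOF OF THEOREM 4

Write $z_k=(x_k,m_k)$, and let $T$ be the heavy ball map with parameter $\gamma$. Both methods satisfy
$$z_{k+1}=T(z_k)+\big((\gamma I-D_k)m_{k+1},\,0\big).\tag{11}$$
If $x_k$ converges to a critical point $x^*$, then $m_k\to0$, $v_k\to0$ and $D_k\to\gamma I$. With $z^*=(x^*,0)$ and $y_k=z_k-z^*$, it follows that $y_{k+1}=Ay_k+o(\|y_k\|)$, where
$$A=DT(z^*)=\begin{pmatrix}I-hH&-\gamma\beta I\\(1-\beta)H&\beta I\end{pmatrix}.$$
Each eigenvalue $\lambda$ of $H$ contributes the two roots of
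$$\mu^2-t_\lambda\mu+\beta=0,\qquad t_\lambda=1+\beta-h\lambda.\tag{12}$$
For $\lambda=0$ the roots are $1$ and $\beta$. For $0<h\lambda<2(1+\beta)$ both lie in the open unit disc. If $|t_\lambda|\le2\sqrt\beta$, both have modulus $\sqrt\beta$. Otherwise the dominant root is real, has the sign of $t_\lambda$, and has modulus strictly increasing in $|t_\lambda|$.

**Step 1: the lower bound (4).** The map $T$ is a $C^1$ diffeomorphism, so Proposition 1 covers the heavy ball method.

For Adam, take $c$, $p$ and $U_p$ as in the proof of Proposition 1, with $|DT-DT(p)|\le\delta/2$ on $U_p$. Fix $\delta'>0$ and a time $k_0$. Let $S$ be the Borel set of states $(z_{k_0},v_{k_0})$ whose trajectories converge to some $z_\infty=(x_\infty,0)$ and satisfy
$$z_k\in U_p,\qquad \|D_k-\gamma I\|\le\delta',\qquad \|z_k-z_\infty\|\le c^k\qquad(k\ge k_0).$$
Compare two such trajectories with the same $v_{k_0}$. The $i$-th coordinate of $\sqrt{v_{k+1}}$ is a weighted Euclidean norm of
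$$\big(\sqrt{v_{k_0,i}},\ \partial_if(x_{k_0}),\dots,\partial_if(x_k)\big),$$
with weights summing to one. The triangle inequality gives $\|D_k-D_k'\|\le C\max_{k_0\le j\le k}|\Delta_j|$, with $C$ independent of $k_0$. The last terms in (11) therefore differ by at most
$$C\delta'|\Delta_k|+Cc^k\max_{k_0\le j\le k}|\Delta_j|\ \le\ C(\delta'+c^{k_0})\max_{k_0\le j\le k}c^{k-j}|\Delta_j|.$$
For small $\delta'$ and all large $k_0$, the two trajectories are $\delta$-coupled from time $k_0$ on. By Lemma 2, every section of $S$ with fixed $v_{k_0}$ is null. Hence $S$ is null.

An Adam step first updates $(m,v)$ affinely with $x$ fixed, and then translates $x$ with $(m,v)$ fixed. It is injective and, by Fubini's theorem, multiplies measure by $(\beta\beta_2)^n$. Preimages of null sets are therefore null. Every trajectory converging to a critical point and violating (4) enters one of countably many sets $S$. So (4) holds for almost every initial state.

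**Step 2: linear convergence.** Near $x^*$, the PL inequality gives, along the gradient flow,
$$-\frac d{dt}\sqrt{f-f(x^*)}\ge\frac{\sqrt\tau}2\|\dot x\|.$$
The flow from a point $x$ close to $x^*$ thus has length at most $2\|\nabla f(x)\|/\tau$ and ends at a critical point $p$. Since $\nabla f(x)=H(x-p)+o(\|x-p\|)$ as $x\to x^*$, the component of $\nabla f(x)$ in $\ker H$ is $o(\|\nabla f(x)\|)$.

Let $G_k$ be the projection of $\nabla f(x_k)$ onto the range of $H$. Up to errors $o(\|G_k\|+\|m_k\|)$,
$$m_{k+1}=\beta m_k+(1-\beta)G_k,\qquad G_{k+1}=G_k-\gamma Hm_{k+1}.$$
The eigenvalues of this linear system on $\operatorname{range}H\times\mathbb R^n$ are the roots of (12) for $\lambda>0$, and possibly $\beta$. All have modulus below $1$. Hence $G_k$ and $m_k$ decay geometrically, and so do $y_k$, $v_k$ and $D_k-\gamma I$.

**Step 3: the direction.** By Step 1, no $y_k$ vanishes. By both steps and Lemma 3, $y_k/\|y_k\|$ approaches $E_\rho$, where $\rho\ge\sqrt\beta$ is the largest modulus of an eigenvalue of $A$ other than $1$.

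In the first regime, $t_{\lambda_{\min}}>\max\{2\sqrt\beta,-t_{\lambda_{\max}}\}$. So $E_\rho$ is the eigenspace of $A$ for $\mu=\rho$, and it comes from $\lambda=\lambda_{\min}$. In the second regime, the same holds with $\mu=-\rho$ and $\lambda=\lambda_{\max}$. In both cases,
$$E_\rho=\Big\{\Big(e,\frac{(1-\beta)\lambda}{\mu-\beta}\,e\Big):\ He=\lambda e\Big\}.$$
If $\lambda$ is simple, the argument for Theorem 1(i) shows that $(\operatorname{sign}\mu)^ky_k/\|y_k\|$ converges. If the Hessian is Dini, the relative errors $\|y_{k+1}-Ay_k\|/\|y_k\|$ are summable. The argument for Theorem 1(ii), with $P$ the spectral projection onto $E_\rho$, then shows that $\mu^{-k}y_k$ has a nonzero limit. Taking position components proves the first two claims.

In the third regime, all roots of (12) with $\lambda>0$ are nonreal, and $E_\rho=\operatorname{range}H\times\operatorname{range}H$. Suppose $s^ku_k\to e$ with $s=\pm1$. Along a subsequence of even $k$, let $y_k/\|y_k\|\to\xi\in E_\rho$. Then $y_{k+i}/\|y_k\|\to A^i\xi$ for each $i\ge0$. The position component $\xi_i$ of $A^i\xi$ therefore satisfies $s^i\xi_i\in[0,\infty)e$.

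Since $\xi\ne0$, the vectors $\xi_0$ and $\xi_1$ are not both zero, and so $e\in\operatorname{range}H$. Choose an eigenvector $e'$ of $H$ with positive eigenvalue and $\langle e,e'\rangle>0$. Then $\langle s^i\xi_i,e'\rangle$ is nonnegative and not identically zero. But by (12) it has the form $C\beta^{i/2}\cos(i\vartheta+\phi)$ with $0<\vartheta<\pi$, and such a sequence takes both signs. This contradiction proves the third claim. $\square$
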